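# Determining the amount of active information that smoothness alone provides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active information measures how much more likely a search is than chance to reach a target, and it is usually read as knowledge that has been built into the search. This article determines how much of it follows from smoothness of the specificity function alone. On any finite state space, an annealed Metropolis-Hastings chain of polynomial length multiplies the probability of every target state by at least $e^J$, up to an explicit error in the exponent. Here $J$ is the integrated vertex expansion of the level sets of the specificity function. No mixing assumption is made, and the landscape may be rugged or deceptive. For binary sequences this gives the exact worst-case rate of active information for single-lineage evolution, in terms of the functional information at each level. When only the height of the target is known, a chain with fixed tilting attains the exponent of the bounded differences inequality in $O(d\log d)$ steps, for sequences of length $d$. Up to logarithmic terms, no polynomial-time algorithm can guarantee more. The results are illustrated with Moran models, a deceptive molecular machine, lethal mutations and exact optimization.

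**Keywords:** active information; concentration of measure; functional information; isoperimetry; Metropolis-Hastings; Moran model; no free lunch; simulated annealing

## 1. Introduction

In 1969 Salisbury objected that functional genes are too rare for natural selection to have found them [1]. Maynard Smith replied that rarity does not settle the matter, since it also matters which sequences are neighbors of which [2]. The same disagreement returned in mathematical form after the No Free Lunch Theorems (NFLTs) [3], by which no search beats blind sampling on average over all objective functions. Dembski and Marks [4,5] concluded that any advantage over chance has to be supplied from outside. They measured it by the active information (actinfo)

$$I^+=\log\frac{P(A)}{P_0(A)}, \tag{1}$$

where $A$ is a target in a state space $\Omega$, $P_0$ is the distribution of a blind guess, and $P$ is the distribution of the output of the search. The largest possible value of (1) is the functional information $I_{f0}=-\log P_0(A)$ of [6].

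Díaz-Pachón and Hössjer [7] turned (1) into a measure of fine-tuning. Their target is a level set $A=\{f\ge f_0\}$ of a specificity function $f$, and their search is a Metropolis-Hastings (MH) chain that starts from $P_0$ and has equilibrium distribution proportional to $e^{\theta f}P_0$. They express the actinfo after $t$ steps through powers of a matrix of order $|\Omega|$, and they show that it converges to its equilibrium value. For long sequences that matrix is out of reach, and the convergence may take exponential time. This leaves open how much actinfo the chain has after a feasible number of steps, and which property of $f$ is responsible for it.

### 1.1. Smoothness

Häggström [8] argued that the NFLTs do not apply to biology, because similar genotypes have similar fitness. Indeed the NFLTs fail for classes of functions with limited steepness [9,10]. But this does not say what can be guaranteed for a given landscape. A smooth landscape may have exponentially many local maxima, and almost all of its slopes may lead away from the target.

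Three lines of work come closest to such a guarantee.

(i) The proof of McDiarmid's inequality [11] bounds the normalizing constant of $e^{\theta f}P_0$, and hence bounds the equilibrium actinfo from below. Searches of this kind are considered in [12,13], where they rely on rapid mixing. Smoothness does not imply rapid mixing for any fixed $\theta>0$.

(ii) Etesami, Mahloujifar and Mahmoody [14] made concentration in product spaces algorithmic. Their running time is polynomial in $1/P_0(A)$, which is exponentially large here.

(iii) Le Gall and Tamaki [15] used bounded differences to solve constraint satisfaction problems exponentially faster than by enumeration. Their method combines rejection sampling with exhaustive search of Hamming balls, and both parts take exponential time.

None of these describes a short run of a slowly mixing evolutionary process.

### 1.2. The present work

The main result, Theorem 1, is a lower bound on the actinfo of an annealed MH chain of polynomial length. It holds for every state space and every specificity function, and its leading term involves only the geometry of the level sets under the null distribution. Theorem 2 shows that on binary sequences the bound is the exact worst case, for every admissible curve of functional information. Theorem 3 treats a fixed tilting parameter, and Corollary 1 deduces the counterpart of the NFLTs for smooth landscapes.

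The proofs run the search backwards. It is hard to show that a chain finds a high state, but it suffices to show that the chain leaves that state when selection is relaxed, and isoperimetry forces it to do so. Several ingredients are borrowed:

- The time reversal identity is the one behind Jarzynski's equality and annealed importance sampling [16–18].
- The use of approximate local equilibrium in place of mixing follows Liu et al. [19].
- Restricted isoperimetric constants were used for hitting times in [20].
- The proof of Theorem 3 views the chain as a source of biased bits in the sense of [21].
- Plateaus are familiar as entropy barriers from [22].

Section 2 defines the expansion of a level set. Section 3 treats annealing and Section 4 fixed tilting. Examples are given in Section 5 and a discussion in Section 6. All proofs are collected in Section 7.

## 2. Specificity and expansion

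Let $\Omega$ be finite, let $P_0$ be a positive probability distribution on $\Omega$, and let $f:\Omega\to\mathbb R$ have range of length $R=f_{\max}-f_{\min}$. The level sets and their functional information are

$$A_a=\{x;\ f(x)\ge a\},\qquad I_0(a)=-\log P_0(A_a).$$

The target is $A=A_{f_0}$ with $f_{\min}\le f_0\le f_{\max}$, so that $I_{f0}=I_0(f_0)$. As in [7], $I_s^+$ denotes the actinfo of a search that is stopped when it reaches $A$. In that case $P(A)$ in (1) is the probability of visiting $A$.

Fix $\theta>0$. For each $0\le\beta\le\theta$, let $\Pi_\beta=(\pi_\beta(x,y))$ be a transition kernel that is reversible with respect to

$$P_\beta(x)\propto e^{\beta f(x)}P_0(x).$$

The main example is the MH kernel with proposal distribution $q$,

$$\pi_\beta(x,y)=q(x,y)\min\left\{1,\frac{P_\beta(y)q(y,x)}{P_\beta(x)q(x,y)}\right\},\qquad y\ne x. \tag{2}$$

Fix also $\epsilon>0$. A move from $x$ to $y$ is called *mild* if

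$$f(y)\ge f(x)-1\quad\text{and}\quad \pi_\beta(x,y)\ge\epsilon\ \text{ for all } 0\le \beta\le\theta. \tag{3}$$

The unit in (3) can be changed by rescaling $f$. For the kernel (2), the second condition follows from the first whenever $\pi_0(x,y)\ge\epsilon e^\theta$.

Let $S^+$ consist of $S$ and all states that can be reached from $S$ by one mild move. The *expansion* at level $a\le f_{\max}$ is

$$\kappa(a)=\min_{\emptyset\ne S\subset A_a}\log\frac{P_0(S^+)}{P_0(S)}. \tag{4}$$

It is non-negative and non-decreasing, and it vanishes for $a\le f_{\min}$. Put

$$J(\theta)=\int_{f_{\min}}^{f_0}\min\{\kappa(a),\theta\}\,da. \tag{5}$$

### 2.1. Interpretation of expansion

Taking $S=A_a$ in (4) gives $\kappa(a)\le I_0(a)-I_0(a-1)$, and integration gives $J(\theta)\le I_{f0}$. Thus $J$ is a part of the functional information. For a needle in a haystack, from which every move falls off a cliff, $J=0$.

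Suppose next that $P_0$ is uniform. Assume that every state of $A_a$ has at least $n_-$ mild moves that lower $f$, and that no state of $A_{a-1}$ is the endpoint of more than $n_+$ such moves. Counting these moves from both ends gives

$$\kappa(a)\ge\log(n_-/n_+).$$

In genetic terms, the expansion is large when mildly deleterious mutations outnumber beneficial ones. Beneficial mutations are not required to lead towards $A$.

## 3. Active information for annealed systems

### 3.1. General state spaces

The *annealed search* has $K$ stages, and its tilting parameter increases in steps of $\delta=\theta/K$. It starts from $P_0$. In stage $k=1,\dots,K$ it iterates $\Pi_{k\delta}$ a number of times that is drawn independently and uniformly from $\{0,\dots,n-1\}$. It therefore takes fewer than $Kn$ steps. Let $P^{(k)}$ be the distribution of its state after stage $k$, with $P^{(0)}=P_0$.

**Theorem 1.** *Let $K\ge\theta$ and $L=\theta R-\log\min_xP_0(x)$, and suppose that*

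$$n\ge\frac{64K}{\epsilon\delta^3}\left(L+\log\frac{16K}{\delta}\right). \tag{6}$$

*Then there is a stage $0\le k\le K$ such that, for every $x\in A$,*

$$\log\frac{P^{(k)}(x)}{P_0(x)}\ \ge\ J(\theta)-\frac{3\theta R}{K}-K\log(8K). \tag{7}$$

*One may take $k=K$ if $\kappa(f_0)\ge\theta+2\delta$. In all cases, the right-hand side of (7) is a lower bound for $I_s^+$.*

For fixed $\theta$ and large $R$, the choice $K=\lceil\sqrt{\theta R}\,\rceil$ gives

$$I_s^+\ge J(\theta)-O(\sqrt R\log R),$$

after a number of steps that is polynomial in $L$ and $1/\epsilon$. The leading term is of order $R$ whenever $\kappa$ is bounded away from zero over a fixed fraction of the range.

**Remark 1.** The search is not told $\kappa$, $f_0$ or the location of $A$, and its mixing time does not enter. Inequality (7) holds for each target state separately. It therefore covers states that lie behind barriers which a typical run never crosses.

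### 3.2. Active versus functional information for binary sequences

In the rest of the article, unless otherwise stated, $\Omega=\{0,1\}^d$ and $P_0$ is uniform. Write $|x|=\sum_ix_i$, and write $x+e_i$ for $x$ with site $i$ switched. A landscape $f$ is *smooth* if $|f(x+e_i)-f(x)|\le1$ for all $x$ and $i$. The kernels have the form

$$\pi_\beta(x,x+e_i)=\frac1d\,\varphi\big(\beta[f(x+e_i)-f(x)]\big), \tag{8}$$

with the remaining probability placed at $x$. The acceptance function $\varphi$ is positive and non-decreasing, with

$$\varphi(u)=e^u\varphi(-u),\qquad \varphi(u)+\varphi(-u)\le1. \tag{9}$$

The first condition is reversibility. The choice $\varphi(u)=\frac12\min\{1,e^u\}$ is the MH kernel (2) whose proposal resamples a random site, and $\varphi(u)=1/(1+e^{-u})$ is the Gibbs sampler. On a smooth landscape every mutation is mild, with $\epsilon=\varphi(-\theta)/d$.

Let

$$D(p)=\log2+p\log p+(1-p)\log(1-p),\qquad D'(p)=\log\frac p{1-p}.$$

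Consider a continuous function $p:[0,\rho]\to[\frac12,1)$, where $\rho>0$, such that

$$p(0)=\tfrac12,\qquad p(z')-p(z)\ge z'-z\quad\text{for } z\le z'. \tag{10}$$

A sequence of smooth landscapes, one for each $d$, has *profile* $p$ if

$$I_0(zd)/d\to D(p(z)),\qquad 0<z\le\rho.$$

This says that $A_{zd}$ has roughly the same size as $\{|x|\ge p(z)d\}$. It says nothing about the shape of $A_{zd}$. The growth condition in (10) reflects smoothness, and equality holds for the additive landscape $f(x)=|x|-d/2$.

A *single-lineage search* starts from $P_0$ and, at each step, proposes to switch a uniformly chosen site. It accepts or rejects by an arbitrary randomized rule that sees only its own earlier decisions and the values of $f$ at all states and proposals so far. This class contains (8) with any schedule of tilting parameters, including adaptive ones.

**Theorem 2.** *Let $p$ satisfy (10), let $f_0=\rho d$, and put*

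$$j(p)=\int_0^\rho\log\frac{p(z)}{1-p(z)}\,dz. \tag{11}$$

*(a) For every sequence of smooth landscapes with profile $p$, the annealed search with $\theta=D'(p(\rho))$, $K=\lceil\log d\rceil$ and the smallest $n$ allowed by (6) takes $O(d^2\log^5d)$ steps and has $I_s^+\ge j(p)d-o(d)$.*

*(b) Let $t=t_d\ge1$ satisfy $\log t=o(d)$. There is a sequence of smooth landscapes with profile $p$ on which every single-lineage search of at most $t$ steps has $I_s^+\le j(p)d+o(d)$.*

**Remark 2.** The functional information satisfies

$$\frac{I_{f0}}{d}\to\int_0^\rho\log\frac{p(z)}{1-p(z)}\,dp(z).$$

The guaranteed actinfo (11) is the same integral, with $dz$ in place of $dp(z)$. If $p(z)=\frac12+cz$, for instance, smoothness guarantees exactly the fraction $1/c$ of the functional information.

## 4. Active information for systems with fixed tilting

### 4.1. A bound in non-equilibrium

As in [7], let $P_{\theta t}=P_0\Pi_\theta^t$, and let $I^+(\theta,t)$ be the corresponding actinfo without stopping. Write $\bar f=E_{P_0}[f(X)]$.

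**Theorem 3.** *Suppose that $|f(x+e_i)-f(x)|\le c_i$ for all $x$ and $i$, and that $\Pi_\theta$ is given by (8)–(9). For all $\theta$, $t$ and $x$,*

$$\frac{P_{\theta t}(x)}{P_0(x)}\ \ge\ \left(1-de^{-\varphi(0)t/d}\right)\frac{e^{\theta[f(x)-\bar f]}}{\prod_{i=1}^d\cosh(\theta c_i/2)}. \tag{12}$$

*In particular, if $r=f_0-\bar f>0$ and $t\ge d\log(2d)/\varphi(0)$, then*

$$I^+(\theta,t)\ge\theta r-\sum_{i=1}^d\log\cosh(\theta c_i/2)-\log2. \tag{13}$$

For the additive landscape $f(x)=\sum_ic_ix_i$, the last factor of (12) is exactly $P_\theta(x)/P_0(x)$. After a short run, every landscape therefore favors a state of given height essentially as much as the additive landscape does in equilibrium, or more.

Since $\log\cosh(u/2)\le u^2/8$, the choice $\theta=4r/\sum_ic_i^2$ gives

$$I^+(\theta,t)\ge\frac{2r^2}{\sum_ic_i^2}-\log2. \tag{14}$$

The leading term is the exponent in McDiarmid's inequality. For smooth landscapes with $r<d/2$, the choice $\theta=D'(\frac12+r/d)$ gives

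$$I^+(\theta,t)\ge dD\left(\tfrac12+\tfrac rd\right)-\log2. \tag{15}$$

**Remark 3.** For any finite alphabets and any product distribution $P_0$, the random-scan Gibbs sampler satisfies (12), with $\varphi(0)$ replaced by $1$ and $\cosh(\theta c_i/2)$ replaced by $e^{\theta^2c_i^2/8}$. Hence (14) also holds for nucleotide and amino acid sequences.

### 4.2. Comparison with arbitrary algorithms

Fix integers $d/2<k<d$ and $1\le\ell\le|\{x;\ |x|\ge k\}|$. Let $\mathcal F$ be the class of smooth landscapes with $\bar f\le d/2$ whose target $A=\{f\ge k\}$ has $\ell$ elements. All of them have $I_{f0}=\log(2^d/\ell)$. An algorithm with budget $t$ may evaluate $f$ at any $t$ states, chosen adaptively and at random. It succeeds if one of them lies in $A$.

**Corollary 1.** *For every $t\ge t_0=\lceil2d\log(2d)\rceil+1$,*

$$\sup_{\text{algorithms}}\ \inf_{f\in\mathcal F}I_s^+=\min\{I_{f0},\ dD(k/d)+\log t\}+O(\log d), \tag{16}$$

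*with an absolute implied constant. Independent restarts of the MH chain attain this value.*

Without smoothness the left-hand side of (16) is $\min\{I_{f0},\log t\}+O(1)$, the value for blind sampling. The term $dD(k/d)$ is thus what smoothness adds.

## 5. Examples

**Example 1 (Moran models).** Consider $N\ge2$ individuals, where type $x$ has fitness $e^{\sigma f(x)}$. Assume, as in [7], that each mutation is fixed or lost before the next one arises. With $\theta=(N-1)\sigma$, the exact fixation probability has the form (8), where

$$\varphi(u)=\Big(\sum_{j=0}^{N-1}e^{-ju/(N-1)}\Big)^{-1}.$$

Its reversibility is well known [23]. Moreover $\varphi(0)=1/N$, and

$$\varphi(u)+\varphi(-u)=\frac{1+e^u}{\sum_{j=0}^{N-1}e^{ju/(N-1)}}\le1.$$

So (13) applies after $Nd\log(2d)$ mutations, without any weak selection approximation. For $d=1000$, $r=250$ and $\theta=\log3$, every smooth landscape yields more than 130 nats of actinfo after $7601N$ mutations.

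**Example 2 (A deceptive molecular machine).** Let $|x|$ count the working parts of a machine, and put

$$f(x)=\frac d{10}-\frac{|x|}5+\frac65\Big(|x|-\frac{3d}4\Big)_+ .$$

Each working part is a burden until three quarters of the parts work. For all but an exponentially small fraction of states, selection therefore points away from the target $A=\{|x|\ge0.95d\}$.

This landscape is smooth, with $\rho=0.15$ and $p(z)=\min\{0.5+5z,\ 0.8+z\}$. The functional information per site tends to $D(0.95)\approx0.495$, whereas

$$j(p)=D(0.95)-\tfrac45D(0.875)\approx0.242.$$

Almost half of the functional information is obtained in polynomial time, in spite of the deception.

**Example 3 (Lethal mutations).** Suppose that, from each state, at most $\lambda d$ mutations lower $f$ by more than one unit. The edge-isoperimetric inequality [24] states that at least $|S|\log_2(2^d/|S|)$ edges leave a set $S\subset\{0,1\}^d$. At most $\lambda d|S|$ of these moves fail to be mild, and each state is the endpoint of at most $d$ moves. Hence

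$$\kappa(a)\ge\log\left[1+\Big(\frac{I_0(a)}{d\log2}-\lambda\Big)_+\right].$$

Theorem 1 thus continues to yield actinfo when a fixed proportion of all mutations is catastrophic.

**Example 4 (Exact optimization).** Take $f_0=f_{\max}$ in (14). Independent runs then find a maximizer of $f$ in polynomial space, with an expected number of evaluations at most

$$O(d\log d)\;2^d\exp\Big(-2r^2\Big/\sum_ic_i^2\Big).$$

For maximum constraint satisfaction problems, $c_i$ may be taken as the number of constraints involving variable $i$, times a bound on the range of one constraint. The saving in the exponent is then four times the lower bound displayed in [15, Theorem 1.2]. The method of [15] applies McDiarmid's inequality at a threshold below the optimum, whereas (14) uses the full height $r$.

## 6. Discussion

The functional information of a target has been split into two parts. The first part, $J$, is delivered in polynomial time by mutation and selection, wherever the target lies and whichever way the slopes point. The second part need not be delivered at all, as Theorem 2(b) shows. In particular, the results do not say that evolution reaches every smooth target with appreciable probability.

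This bears on the fine-tuning test of [7], which rejects the null hypothesis when the estimated actinfo exceeds a threshold. Suppose the threshold is below the right-hand side of (15). Then the nonparametric test, given enough replicates of the chain, rejects for every smooth landscape with a target of that height, even one designed to mislead. Evidence of tuning beyond smoothness requires a higher threshold. Why a landscape is smooth is a separate question, which is not addressed here.

Three problems remain open. The first is to find the analogue of Theorem 2 for arbitrary algorithms, which may be able to exploit the shape of a plateau. The second is to treat populations in which many types coexist and recombine, since reversibility is then usually lost. The third is the conjecture of [7] that $I^+(\theta,t)$ is typically non-decreasing in $t$. The lower bound (12) is non-decreasing, but this does not decide the conjecture.

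## 7. Proofs

The first lemma is the standard time reversal identity [16–18].

**Lemma 1.** *For $j=1,\dots,k$, let $Q_j$ be a kernel that is reversible with respect to $P_{\beta_j}$, and let $P=P_0Q_1\cdots Q_k$. Put $Y_k=x$, and draw $Y_{j-1}\sim Q_j(Y_j,\cdot)$ for $j=k,\dots,1$. Then*

$$\frac{P(x)}{P_0(x)}=E\exp\Big(\sum_{j=1}^k\beta_j[f(Y_j)-f(Y_{j-1})]\Big).$$

**Proof.** Reversibility says that

$$P_0(u)Q_j(u,v)=e^{\beta_j[f(v)-f(u)]}P_0(v)Q_j(v,u).$$

Apply this for $j=1,\dots,k$ in turn to $P_0(y_0)\prod_jQ_j(y_{j-1},y_j)$, with $y_k=x$, and sum over $y_0,\dots,y_{k-1}$. $\square$

The second lemma shows that a chain cannot stay far above a level whose expansion exceeds the tilting parameter.

**Lemma 2.** *Assume the conditions of Theorem 1. Let $0\le\beta\le\theta$, let $\mu$ be any distribution on $\Omega$, and put*

$$\nu=\frac1n\sum_{\tau=0}^{n-1}\mu\Pi_\beta^\tau,\qquad b=\frac{\log(4K)}\delta.$$

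*If $\kappa(a)\ge\beta+2\delta$, then $\nu(A_{a+b})\le1/(2K)$.*

**Proof.** Since $\delta\le1$, we have $1-e^{-\delta}\ge\delta/2$. Put $g=\nu/P_\beta$ and $\omega=\delta/(16K)$. Let $Z$ be the set of states $x$ that have a mild move to some $y$ with $g(y)<e^{-\delta}g(x)$. We first show that

$$\nu(Z)\le2\omega. \tag{17}$$

For $\lambda>0$, let $B=\{g>\lambda\}$. Reversibility and the identity $\nu-\nu\Pi_\beta=(\mu-\mu\Pi_\beta^n)/n$ give

$$\sum_{x\in B,\ y\notin B}P_\beta(x)\pi_\beta(x,y)[g(x)-g(y)]=\nu(B)-\nu\Pi_\beta(B)\le\frac1n. \tag{18}$$

Every term on the left is non-negative. If $x\in Z$ and $\lambda<g(x)\le\lambda e^\delta$, then the corresponding $y$ lies outside $B$. The pair $(x,y)$ contributes at least $\nu(x)\epsilon\delta/2$ to (18). Therefore

$$\nu\big(Z\cap\{\lambda<g\le\lambda e^\delta\}\big)\le\frac2{n\epsilon\delta}.$$

Now $\nu(g\le\omega)\le\omega$, and $g\le e^L$ because $P_\beta\ge e^{-\theta R}P_0$. The interval $(\omega,e^L]$ is covered by at most $2\delta^{-1}[L+\log(1/\omega)]$ intervals of the form $(\lambda,\lambda e^\delta]$. Hence

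$$\nu(Z)\le\omega+\frac{4[L+\log(1/\omega)]}{n\epsilon\delta^2},$$

and (17) follows from (6).

Next put $h=\nu/P_0$. If $x\notin Z$ and the move from $x$ to $y$ is mild, then

$$h(y)\ge e^{-\delta}e^{\beta[f(y)-f(x)]}h(x)\ge e^{-\beta-\delta}h(x).$$

Fix $u\ge a$ and let $S_\lambda=\{x\in A_u\setminus Z;\ h(x)>\lambda\}$. The last inequality shows that

$$S_\lambda^+\subset\{y\in A_{u-1};\ h(y)>\lambda e^{-\beta-\delta}\}.$$

Since $S_\lambda\subset A_a$, the assumption on $\kappa(a)$ implies

$$e^{\beta+2\delta}P_0(S_\lambda)\le P_0\big(y\in A_{u-1};\ h(y)>\lambda e^{-\beta-\delta}\big).$$

Integration over $\lambda>0$ gives $e^{\beta+2\delta}\nu(A_u\setminus Z)\le e^{\beta+\delta}\nu(A_{u-1})$. By (17),

$$\nu(A_u)\le e^{-\delta}\nu(A_{u-1})+2\omega,\qquad u\ge a.$$

Apply this $\lfloor b\rfloor+1$ times, starting from $u=a+b$. The result is

$$\nu(A_{a+b})\le e^{-\delta b}+\frac{2\omega}{1-e^{-\delta}}\le\frac1{4K}+\frac1{4K}.\qquad\square$$

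**Proof of Theorem 1.** Let $k$ be the largest integer in $\{1,\dots,K\}$ with $(k+2)\delta\le\kappa(f_0)$, and let $k=0$ if there is none. For $1\le j\le k$ put

$$a_j=\inf\{a\le f_0;\ \kappa(a)\ge(j+2)\delta\}\in[f_{\min},f_0].$$

Fix $x\in A$. Apply Lemma 1 with $\beta_j=j\delta$ and $Q_j=n^{-1}\sum_{\tau<n}\Pi_{j\delta}^\tau$, which is reversible with respect to $P_{j\delta}$. Summation by parts gives

$$\frac{P^{(k)}(x)}{P_0(x)}=E[e^W],\qquad W=\delta\sum_{j=1}^k[f(x)-f(Y_{j-1})]. \tag{19}$$

The distribution of $Y_{j-1}$ has the form of $\nu$ in Lemma 2, with $\beta=j\delta$. Letting $a$ approach $a_j$ within the set that defines $a_j$, we find that $f(Y_{j-1})>a_j+b$ has probability at most $1/(2K)$. With probability at least $1/2$ none of these $k$ events occurs, and then

$$W\ge\delta\sum_{j=1}^k(f_0-a_j)-K\log(4K). \tag{20}$$

Since $\kappa$ is non-decreasing,

$$\delta\sum_{j=1}^k(f_0-a_j)=\int_{f_{\min}}^{f_0}\delta\,\big|\{1\le j\le K;\ (j+2)\delta\le\kappa(a)\}\big|\,da.$$

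The integrand is at least $\min\{\kappa(a),\theta\}-3\delta$, so the integral is at least $J(\theta)-3\delta R$. It follows from (19) and (20) that

$$\log\frac{P^{(k)}(x)}{P_0(x)}\ge J(\theta)-3\delta R-K\log(4K)-\log2,$$

which implies (7). Finally, the search visits $A$ with probability at least $P^{(k)}(A)$. This gives the bound on $I_s^+$. $\square$

The remaining proofs use the standard estimates

$$\frac{e^{-dD(k/d)}}{d+1}\le2^{-d}\binom dk\le P_0(|X|\ge k)\le e^{-dD(k/d)}, \tag{21}$$

which hold for integers $d/2\le k\le d$.

**Proof of Theorem 2(a).** Since every mutation is mild, $S^+$ is the set of states within Hamming distance one of $S$. Harper's theorem [25] states that $|S^+|\ge|C^+|$, where $C$ consists of the first $|S|$ states in the simplicial order. This order lists the states by increasing $|x|$, and lexicographically as sets when $|x|$ is equal.

Suppose $|S|\le|\{x;\ |x|\le k\}|$ with $k<d$. Then every $x\in C$ has at least $d-k$ zeros. Switching one of them gives a state of $C^+$, and each such state arises in at most $k+1$ ways. Therefore

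$$\frac{|S^+|}{|S|}\ge\frac{d-k}{k+1}. \tag{22}$$

Fix $0<z\le\rho$ and $\frac12<v<p(z)$, and put $k=\lfloor(1-v)d\rfloor$. By (21) and the definition of a profile, $|A_{zd}|\le|\{x;\ |x|\le k\}|$ for large $d$. Hence (22) applies to every non-empty $S\subset A_{zd}$. Letting first $d\to\infty$ and then $v\to p(z)$, we obtain

$$\liminf_{d\to\infty}\kappa(zd)\ge D'(p(z)).$$

Since $D'(p(z))\le\theta$, Fatou's lemma gives $\liminf J(\theta)/d\ge j(p)$.

Smoothness implies $R\le d$, so the error terms in (7) are $o(d)$. Moreover $L=O(d)$ and $1/\epsilon=O(d)$, so that (6) gives $Kn=O(d^2K^5)$. $\square$

**Proof of Theorem 2(b).** Write $\bar p=p(\rho)$ and $\theta=D'(\bar p)$, and let $M=\lceil\sqrt{d/\log(td)}\,\rceil$. Then $M\to\infty$ and $M\log(td)=o(d)$. Define

$$p_i=\tfrac12+\tfrac iM\left(\bar p-\tfrac12\right),\qquad z_i=p^{-1}(p_i),\qquad 0\le i\le M,$$

and put $r_i=p_i-(z_i-z_{i-1})$ for $1\le i\le M$. By (10), $p_{i-1}\le r_i<p_i$.

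Let $\psi$ be the continuous function on $[0,1]$ with $\psi(0)=0$ that has slope one on each $[r_i,p_i]$ and slope zero elsewhere. The landscape

$$f(x)=d\,\psi(|x|/d)$$

is smooth, and its target is $A=\{|x|\ge\bar pd\}$. For $z_{i-1}<z\le z_i$,

$$A_{zd}=\{|x|\ge(r_i+z-z_{i-1})d\}.$$

Both $r_i+z-z_{i-1}$ and $p(z)$ lie in $[p_{i-1},p_i]$, so (21) shows that these landscapes have profile $p$.

We next bound the probability of crossing plateau $i$. It consists of the states with $l\le|x|\le m$, where $l=\lceil p_{i-1}d\rceil$ and $m=\lfloor r_id\rfloor$. Put $\Delta_i=D(r_i)-D(p_{i-1})$, and suppose first that $m\ge l+2$.

While the current state $X$ satisfies $l<|X|<m$, all proposals have the same value of $f$. Given the past, acceptance is then independent of the proposed site. The function

$$H(u)=\sum_{w=l}^{u-1}\binom{d-1}w^{-1}$$

satisfies $(d-u)[H(u+1)-H(u)]=u[H(u)-H(u-1)]$. Hence $H(|X|)$ is a martingale until $|X|$ reaches $l$ or $m$. An excursion from $l+1$ therefore reaches $m$ before $l$ with probability at most

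$$\frac{H(l+1)}{H(m)}\le\binom{d-1}{m-1}\Big/\binom{d-1}l\le d\binom dm\Big/\binom dl\le d(d+1)e^{2\theta}e^{-d\Delta_i}.$$

The last step uses (21) and the bound $D'\le\theta$ on $[\frac12,\bar p]$. There are at most $t$ excursions. Conditionally on the past at the first visit to level $l$, the plateau is thus crossed within $t$ steps with probability at most

$$td^3e^{-d\Delta_i} \tag{23}$$

for large $d$. If $m<l+2$, then $d\Delta_i\le3\theta$, and (23) is a valid bound because it exceeds one.

Let $j\in\{0,\dots,M+1\}$ be the number of indices $i$ with $p_i\le|X_0|/d$. By (21), a given value of $j$ has probability at most $\exp(-d\sum_{1\le i<j}\Delta_i)$. To reach $A$, the search must then cross all plateaus $i>j$ in order. Since $\Delta_i\le\theta/M$ for every $i$, the probability of visiting $A$ is at most

$$(M+2)(td^3)^M\exp\Big(\frac{\theta d}M-d\sum_{i=1}^M\Delta_i\Big)=\exp\Big(-d\sum_{i=1}^M\Delta_i+o(d)\Big).$$

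On the other hand, $P_0(A)=\exp(-dD(\bar p)+o(d))$. Consequently

$$\frac{I_s^+}d\le D(\bar p)-\sum_{i=1}^M\Delta_i+o(1)=\sum_{i=1}^M\int_{r_i}^{p_i}D'(v)\,dv+o(1).$$

The interval $[r_i,p_i]$ has length $z_i-z_{i-1}$, and its points are within $1/M$ of $p(z)$ for all $z\in[z_{i-1},z_i]$. By uniform continuity of $D'$ on $[\frac12,\bar p]$, the last sum converges to $j(p)$. $\square$

**Proof of Theorem 3.** Lemma 1, with the single kernel $\Pi_\theta^t$, gives

$$\frac{P_{\theta t}(x)}{P_0(x)}=e^{\theta f(x)}E[e^{-\theta f(Y)}], \tag{24}$$

where $Y$ is the state after $t$ steps of the chain started at $x$.

Put $w_i=\varphi(\theta c_i)+\varphi(-\theta c_i)$, so that $\varphi(0)\le w_i\le1$. A step from a state $y$ can be generated as follows. Choose a site $i$ uniformly, and *refresh* it with probability $w_i$. At a refresh, switch the site with probability $\varphi(\theta[f(y+e_i)-f(y)])/w_i$. Without a refresh, do nothing.

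By (9) and monotonicity of $\varphi$, the switching probability at a refresh lies in

$$\left[\frac1{1+e^{\theta c_i}},\ \frac{e^{\theta c_i}}{1+e^{\theta c_i}}\right]. \tag{25}$$

This interval is symmetric around $1/2$. It therefore also contains the conditional probability $v$, given the past, that the refreshed site equals 1.

The schedule of sites and refreshes can be drawn in advance, since it does not depend on the states. With probability at least $1-de^{-\varphi(0)t/d}$ it refreshes every site. Fix such a schedule, and let $\mathbb P$ be the conditional distribution of the trajectory. Let $\mathbb Q$ be the distribution obtained by assigning each site an independent fair bit at its *last* refresh, with all other transitions unchanged. Under $\mathbb Q$, the final state $Y$ has distribution $P_0$.

The two distributions differ in only $d$ transitions. By (25), the transition for site $i$ has conditional Kullback-Leibler divergence

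$$-\tfrac12\log[4v(1-v)]\le\log\cosh(\theta c_i/2).$$

The chain rule gives $D_{KL}(\mathbb Q\,\|\,\mathbb P)\le\sum_i\log\cosh(\theta c_i/2)$. By Jensen's inequality,

$$\log E_{\mathbb P}[e^{-\theta f(Y)}]\ge-\theta E_{\mathbb Q}[f(Y)]-D_{KL}(\mathbb Q\,\|\,\mathbb P)\ge-\theta\bar f-\sum_i\log\cosh(\theta c_i/2).$$

Average over the schedules that refresh every site, discard the others, and insert the result into (24). This proves (12). Summation over $x\in A$ gives (13). $\square$

**Details for Remark 3.** For the Gibbs sampler, count every step as a refresh. Under $\mathbb Q$, draw site $i$ at its last update from its null marginal $\mu_i$. Let $F$ denote $f$ as a function of that site, with the other sites held fixed. The conditional divergence equals

$$\log E_{\mu_i}\exp\{\theta(F-E_{\mu_i}F)\}.$$

Since $F$ takes values in an interval of length $c_i$, Hoeffding's lemma bounds this by $\theta^2c_i^2/8$. The rest of the proof is unchanged. $\square$

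**Proof of Corollary 1.** For the lower bound, use $\varphi(u)=\frac12\min\{1,e^u\}$ and $\theta=D'(k/d)$. Every $f\in\mathcal F$ has $r\ge k-d/2$. By (13), a run with $t_0$ evaluations succeeds with probability at least $\frac12P_0(A)e^{dD(k/d)}$. The budget permits at least $t/(2t_0)$ independent runs. Since $1-e^{-u}\ge\frac12\min\{1,u\}$,

$$I_s^+\ge\min\{I_{f0},\ dD(k/d)+\log t\}-\log(8t_0).$$

For the upper bound, let $A$ be a uniformly chosen subset of $V=\{|x|\ge k\}$ with $\ell$ elements, and put

$$f_A(x)=\min\{|x|,k-1\}+1_{\{x\in A\}}.$$

Every neighbor of a state in $A$ has value $k-1$ or $k$, so $f_A$ is smooth. Moreover $f_A(x)\le|x|$ and $\{f_A\ge k\}=A$. Hence $f_A\in\mathcal F$.

Fix the internal randomness of an algorithm. Until it succeeds, it evaluates the same states as it would on the landscape $\min\{|x|,k-1\}$. Each of these $t$ states belongs to $A$ with probability at most $\ell/|V|$. After averaging over the internal randomness, there is therefore an $A$ for which the success probability is at most $\min\{1,t\ell/|V|\}$. By (21), this $A$ satisfies

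$$I_s^+\le\min\{I_{f0},\ dD(k/d)+\log t\}+\log(d+1).\qquad\square$$
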